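# Amplitude and phase: what a sparse wavelet frame expansion controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet frame models for phase retrieval penalize the coefficients of a complex image, in the expectation that its amplitude and phase become sparse too. We determine when this holds, uniformly in the resolution, for compactly supported tight frames on $\mathbb R^d$, $d\ge2$, with enough smoothness and vanishing moments. Each phase coefficient is weighted by the local minimum of the amplitude, so the image may have zeros. For $0<p<2$, the $\ell_p$ norm of the complex coefficients controls the $\ell_p$ norms of both the amplitude and the phase coefficients if and only if
$$\frac{2(d-1)}{d+2}<p<\frac{2d}{d+2}.$$
For planar images this is $1/2<p<1$. The unweighted $\ell_1$ norm controls both only when $d=3$. We also find the exact range for weights that are powers of the scale, which include convex penalties that work in the plane. At the lower endpoint of the unweighted range, the amplitude satisfies a weak type inequality exactly when $d\le4$.

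*Keywords:* phase retrieval, wavelet frame, sparsity, amplitude, phase, nonlinear approximation.

## 1. Introduction

To recover a complex signal from magnitudes $b=|Ax|$, Pang, Li, Wen and Shen [1] start from the balanced model
$$\min_{\alpha,\ |y|=b}\ \frac12\|AW^T\alpha-y\|_2^2+\frac\kappa2\|(I-WW^T)\alpha\|_2^2+\|\lambda\circ\alpha\|_1, \tag{1}$$
where $W$ is the analysis operator of a wavelet tight frame. In their Section 3.1, the last term is motivated as a way of making the amplitude and the phase of $u=W^T\alpha$ sparse at once. Other methods impose separate priors on the two, and the choice is regarded as depending on the application [2].

In this paper, we ask whether this motivation is correct. *Does a penalty on $\alpha$ bound the same penalty on $|u|$ and on $\arg u$, with a constant independent of the number of terms and levels?* There are two obstacles. The amplitude can have creases along the zeros of $u$. The phase can gain $2\pi$ across a thin wall, on both sides of which $u$ is the same.

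### 1.1. Existing Results on the Amplitude

Weighted $\ell_p$ norms of wavelet coefficients are Besov norms $\dot B^s_{p,p}$, and the unweighted norm corresponds to $s=d/p-d/2$ [3]. For real functions and $p\ge1$, Bourdaud and Meyer [4] and Oswald [5] showed that $u\mapsto|u|$ is bounded on $B^s_{p,q}$ for $0<s<1+1/p$. Triebel [6] extended this to real functions with $p<1$ and $s>d(1/p-1)$. See [7] for a survey and [8] for smooth nonlinearities.

The complex case with $p\ge1$ follows from the real one, because $|u|=\frac14\int_0^{2\pi}|\mathrm{Re}(e^{it}u)|\,dt$. This argument needs Minkowski's inequality, which fails for $p<1$.

### 1.2. Existing Results on the Phase

The regularity of the phase was studied by Bourgain, Brezis and Mironescu [9] in Sobolev spaces, and by Mironescu, Russ and Sire [10] in Besov spaces. Optimal estimates are given by Mironescu and Molnar [11]. These works assume $|u|\equiv1$ and $p\ge1$.

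### 1.3. Our Approach

We prove three estimates that, to our knowledge, are new:

- the amplitude inequality for complex images with $p<1$;
- a phase inequality that allows $p<1$ and needs no upper or lower bound on $|u|$;
- a weak type inequality for the amplitude at the critical smoothness $s=1+1/p$, which is new for real images too.

The third is in the spirit of the weak $\ell_1$ bound for functions of bounded variation [12]. Examples show that the common range of the first two is exact.

The proofs use a functional that measures how close a Taylor polynomial is to having a nearby zero, and that contracts under refinement. Atomic sums [13] and the splitting of a line into intervals of monotonicity [4, 7] are classical tools. Our fast oscillations and thin walls are test functions of the kind used in lifting theory [9, 11].

### 1.4. Organization

Section 2 contains preliminaries and section 3 states the results. Section 4 gives the examples that prove the negative statements, and section 5 concludes. The positive statements are proved in section 6.

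### 1.5. Notations

The letter $h$ denotes an integer power of $2$. We write $\operatorname{avg}_B$ for the mean over $B$, and $|\nabla^kv|$ for the Euclidean norm of the tensor of $k$-th derivatives. The class $C^{r-1,1}$ consists of functions with Lipschitz derivatives of order $r-1$. The relation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on the exponents, the dimension, the frame and fixed auxiliary choices. We write $X\asymp Y$ if also $Y\lesssim X$.

## 2. Preliminaries

### 2.1. Wavelet tight frames

Let $\Psi$ be a finite set of nonzero, real, compactly supported functions on $\mathbb R^d$. For $I=(\psi,j,k)\in\Psi\times\mathbb Z\times\mathbb Z^d$, put $h_I=2^{-j}$ and $\psi_I=2^{jd/2}\psi(2^j\cdot-k)$. Let
$$Wf=(\langle f,\psi_I\rangle)_I,\qquad W^T\alpha=\sum_I\alpha_I\psi_I.$$
We consider the penalties
$$\|\alpha\|_{s,p}=\|\lambda\circ\alpha\|_p,\qquad \lambda_I=h_I^{\,d/p-d/2-s}.$$

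**Assumption 1.** *(i) $d\ge2$, $0<p<2$ and $s>\max\{0,d(1/p-1)\}$.*

*(ii) $W^TW$ is the identity on $L^2(\mathbb R^d)$.*

*(iii) For an integer $r\ge3$ with $r>s$, each $\psi\in\Psi$ lies in $C^{r-1,1}$ and is orthogonal to the polynomials of degree less than $r$.*

The unweighted case $s=d/p-d/2$ always satisfies the condition on $s$ in (i).

Fix $L_0\ge\sqrt d$ such that all generators are supported in $B(0,L_0)$, and put $L=2L_0$. Let $Q_I=h_I(k+[0,1)^d)$, and let $B_I$ be the closed ball with centre $h_Ik$ and radius $L_0h_I$. Write $B_h(x)=B_I$ when $h_I=h$ and $x\in Q_I$. Then
$$x\in B_h(x)\subset B(x,Lh),\qquad B_h(x)\subset B_{2h}(x).$$

For a function $f$ and a family of functions $(f_h)$, define
$$\operatorname{osc}_hf(x)=\inf_{\deg P<r}\operatorname{avg}_{B_h(x)}|f-P|,\qquad \|f_h\|_{X^s}^p=\sum_hh^{-sp}\|f_h\|_{L^p}^p.$$
The vanishing moments give
$$|\langle f,\psi_I\rangle|\lesssim h_I^{d/2}\operatorname{osc}_{h_I}f(x)\quad(x\in Q_I),\qquad\text{hence}\qquad \|Wf\|_{s,p}\lesssim\|\operatorname{osc}_hf\|_{X^s}. \tag{2}$$

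### 2.2. Atomic sums

An *atomic sum of order $r$* on $\mathbb R^n$ is a finite sum $v=a+\sum_Iv_I$, possibly vector valued, in which $a$ is constant. Each $v_I\in C^{r-1,1}$ is supported in a ball $B(x_I,Lh_I)$ with $h_I$ dyadic, and satisfies
$$\|\nabla^kv_I\|_\infty\le\beta_Ih_I^{-k},\qquad 0\le k\le r.$$
We also require that every ball of radius $h$ contain a bounded number of centres $x_I$ with $h_I=h$. Put
$$[v]_s^p=\sum_Ih_I^{n-sp}\beta_I^p,\qquad v_{>h}=a+\sum_{h_I>h}v_I,\qquad v_{\le h}=v-v_{>h}.$$
In statements about atomic sums, $n$, $r$ and $s$ need not be those of Assumption 1.

If $u=a+W^T\alpha$ with $\alpha$ finitely supported, then $u$ and $\nabla u$ are atomic sums of orders $r$ and $r-1$, and
$$[u]_s+[\nabla u]_{s-1}\lesssim\|\alpha\|_{s,p}.$$

The restriction of an atomic sum to a line $\ell$ is again an atomic sum. The lines of a given direction that meet the $I$-th ball have measure $O(h_I^{n-1})$. Integrating over parallel lines therefore gives
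$$\int[v|_\ell]_s^p\,d\ell\lesssim[v]_s^p. \tag{3}$$

Define
$$b_h=\sum_{h_I=h}\beta_I1_{B(x_I,2Lh)},\qquad R_h=\sum_{l\ge1}2^{-lr}b_{2^lh},$$
$$D_h=|v_{\le h}|+h|\nabla v_{\le h}|,\qquad E_h(x)=R_h(x)+\operatorname{avg}_{B(x,Lh)}|v_{\le h}|.$$
Let $P_{x,h}$ be the Taylor polynomial of $v_{>h}$ at $x$ of degree $r-1$. By Taylor's theorem, for $k<r$,
$$\sup_{B(x,Lh)}h^k|\nabla^k(v_{>h}-P_{x,h})|\lesssim R_h(x),\qquad \operatorname{avg}_{B(x,Lh)}|v-P_{x,h}|\lesssim E_h(x). \tag{4}$$

**Lemma 1.** *If $0<s<r$, then $\|b_h\|_{X^s}+\|R_h\|_{X^s}\lesssim[v]_s$. The same bound holds for $D_h$ if also $s>1$, and for $E_h$ if also $s>n(1/p-1)$.*

Proof. The bound for $b_h$ follows from bounded overlap. The quantity $\|\cdot\|_{X^s}^{\min(1,p)}$ is subadditive, and $\|b_{2^lh}\|_{X^s}=2^{ls}\|b_h\|_{X^s}$. Geometric series then bound $R_h$, and also $D_h\le2\sum_{l\ge0}2^lb_{2^{-l}h}$.

For $E_h$, use $|v_{\le h}|\le\sum_{l\ge0}b_{2^{-l}h}$. If $p\ge1$, averaging contracts $L^p$. If $p<1$, we estimate each atom separately:
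$$\int\big(\operatorname{avg}_{B(x,Lh)}b_{2^{-l}h}\big)^pdx\lesssim2^{ln(1-p)}\sum_{h_I=2^{-l}h}h_I^n\beta_I^p.$$
The resulting series $\sum_l2^{l(n(1-p)-sp)}$ converges. ∎

Under Assumption 1, (2), (4) and Lemma 1 show that every atomic sum of order $r$ on $\mathbb R^d$ satisfies
$$\|Wv\|_{s,p}\lesssim[v]_s. \tag{5}$$

## 3. Sparsity of the amplitude and the phase

### 3.1. The exact range

Let $u=a+W^T\alpha$, where $a\in\mathbb C$ is a constant background and $\alpha$ is a finitely supported complex sequence. Put $m_I=\min_{B_I}|u|$. If $m_I>0$, then $u=|u|e^{i\theta}$ on $B_I$, with $\theta$ continuous and unique up to a constant. Define the *phase coefficients* by
$$\Theta_I(u)=m_I\langle\theta,\psi_I\rangle,$$
and set $\Theta_I(u)=0$ if $m_I=0$. The factor $m_I$ makes $\Theta$ scale like $\alpha$ and discounts the phase where the image is dark.

We ask whether
$$\big\|W|u|\big\|_{s,p}\le C\|\alpha\|_{s,p}, \tag{A}$$
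$$\|\Theta(u)\|_{s,p}\le C\|\alpha\|_{s,p} \tag{P}$$
hold with $C$ independent of $a$ and $\alpha$. For an image without zeros and its continuous phase $\theta$, (P) implies
$$\inf|u|\cdot\|W\theta\|_{s,p}\le C\|\alpha\|_{s,p}. \tag{6}$$

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) Inequality (A) holds if and only if $s<1+1/p$.*

*(ii) Inequality (P) holds if $\max\{1,1/p\}<s<1+1/p$. If $s\le\max\{1,1/p\}$ or $s>1+1/p$, then even (6) fails.*

*Thus (A) and (P) hold together if and only if $\max\{1,1/p\}<s<1+1/p$.*

Proof. See subsection 6.3 for the inequalities and section 4 for their failure.

**Corollary 1.** *Suppose that Assumption 1 holds.*

*(i) For the unweighted $\ell_p$ norm, (A) and (P) hold together if and only if $\frac{2(d-1)}{d+2}<p<\frac{2d}{d+2}$. For $p=1$ this means $d=3$.*

*(ii) For $d=2$ and the convex penalty $\sum_Ih_I^{-\gamma}|\alpha_I|$, they hold together if and only if $0<\gamma<1$.*

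Proof. In (i), $s=d/p-d/2$. The condition $s>1$ means $p<2d/(d+2)$, and it implies $sp>2d/(d+2)\ge1$. The condition $s<1+1/p$ gives the lower bound on $p$. In (ii), $p=1$ and $s=1+\gamma$. ∎

### 3.2. The critical exponent

**Theorem 2.** *Suppose that Assumption 1 holds with $p=\frac{2(d-1)}{d+2}$ and $s=d/p-d/2=1+1/p$. Then the inequality*
$$\#\{I:|\langle|u|,\psi_I\rangle|>\tau\}\le C\tau^{-p}\|\alpha\|_p^p\qquad(\tau>0) \tag{7}$$
*holds, with $C$ independent of $a$, $\alpha$ and $\tau$, if and only if $d\le4$.*

Proof. See subsections 6.4 and 4.1.

For example, let $d=2$, $r\ge4$ and $a=0$. The $n$-th largest coefficient of $|u|$ is then at most $Cn^{-2}\|\alpha\|_{1/2}$. Since $W^T$ is a contraction, the $N$ largest terms approximate $|u|$ in $L^2$ with error at most $CN^{-3/2}\|\alpha\|_{1/2}$. There is no logarithmic loss.

**Remark.** The positive statements use only the support and smoothness of the functions that synthesize $u$, and only the support, boundedness and moments of the analyzing functions. The two families may therefore differ. In particular, for $s<3$ one may synthesize with the piecewise cubic framelets used in [1], including the low-pass function.

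## 4. Examples

We first enlarge the supply of test images. If $f\in C^{r-1,1}$ has compact support, each level of $Wf$ has finitely many nonzero entries, and
$$|\langle f,\psi_I\rangle|\,\|\psi_I\|_\infty\le C_f\min\{h_I^r,h_I^{-d}\}.$$
So the partial sums of $W^TWf$ over $|j|\le J$ converge uniformly to $f$. If $a+f$ has no zeros, suitably chosen phases also converge uniformly. By Fatou's lemma, each of (A), (6) and (7), if true, extends to $u=a+f$ with $\alpha=Wf$.

Fix $\psi\in\Psi$ and a unit vector $e$ such that $\hat\psi$ is not identically zero on $\mathbb Re$. For $t\in[0,1]$, put $y_t(x)=x\cdot e-t$.

**Lemma 2.** *Let $G(y)$ be $|y|$, $\arg(y+i)$ or $1_{y>0}$. For all small $h$ there are sets $\Lambda_h(t)$ of indices of scale $h$ such that*
$$\int_0^1\#\Lambda_h(t)\,dt\gtrsim h^{1-d},\qquad|\langle G(y_t/h),\psi_I\rangle|\gtrsim h^{d/2}\quad(I\in\Lambda_h(t)).$$
*These $\psi_I$ are supported in $\{|x|\le1,\ |y_t|\le Ch\}$.*

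Proof. Let $K(y)=\int G(x\cdot e+y)\psi(x)\,dx$. The marginal of $\psi$ in the variable $x\cdot e$ is nonzero. Up to a reflection and a factor, it equals $K''$ in the first case and $K'$ in the third. In the second case, $K'$ is its convolution with the Poisson kernel, up to the same changes. Hence $K\not\equiv0$, and $|K|\ge c>0$ on a bounded interval $U$.

For $I=(\psi,j,k)$, the coefficient in question is $h^{d/2}K(k\cdot e-t/h)$. Select those $k$ with $|hk-e/2|\le1/4$ and $k\cdot e-t/h\in U$. About $h^{-d}$ values of $k$ satisfy the first condition. Each of them satisfies the second for a set of $t\in[0,1]$ of length $h|U|$. ∎

Thus coefficients of size at least $\eta h^{d/2}$ on $\Lambda_h(t)$ contribute at least $c\eta^ph^{1-sp}$ to $\|\cdot\|_{s,p}^p$, on average over $t$.

### 4.1. Creases

Take smooth compactly supported cutoffs $\chi$ on $\mathbb R^d$ and $\chi_0$ on $\mathbb R$, equal to $1$ on the unit ball and near $0$, respectively. Put
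$$f_{t,n}=y_t\,\chi\sum_{l=1}^n\chi_0(2^ly_t).$$
A partition of unity splits the $l$-th term into $O(2^{l(d-1)})$ atoms of scale $2^{-l}$ with $\beta_I\lesssim2^{-l}$. By (5),
$$\|Wf_{t,n}\|_{s,p}^p\lesssim\sum_{l=1}^n2^{l(sp-1-p)}. \tag{8}$$
In the unit ball and near $\{y_t=0\}$, we have $f_{t,n}=ny_t$.

If $s\ge1+1/p$, Lemma 2 gives
$$\int_0^1\big\|W|f_{t,1}|\big\|_{s,p}^p\,dt\gtrsim\sum_{h\ \rm small}h^{1+p-sp}=\infty.$$
So (A) fails.

If $s>1+1/p$, take $u=f_{t,1}+ih$, so that $\inf|u|=h$. By Lemma 2, the $p$-th power of the left side of (6) has mean at least $ch^{1+p-sp}$. This tends to infinity as $h\to0$, so (6) fails.

Finally, take the exponents of Theorem 2 with $d\ge5$, so that $p>1$. For small $h$ and a suitable $t$, at least $ch^{1-d}$ coefficients of $|f_{t,n}|$ exceed $cnh^{1+d/2}$ in modulus. Since $p(1+d/2)=d-1$, (7) and (8) would give $n^p\lesssim n$. So (7) fails.

### 4.2. Thin walls

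Let $sp\le1$. Take a cube $\Omega$ so large that $\Omega+te$ agrees with $\{y_t>0\}$ in the unit ball for all $t\in[0,1]$. Let $\theta$ be a mollification of $2\pi1_{\Omega+te}$ at a small dyadic scale $\varepsilon$.

The function $e^{i\theta}-1$ vanishes outside an $\varepsilon$-neighborhood of the boundary. It is a sum of $O(\varepsilon^{1-d})$ atoms of scale $\varepsilon$ with $\beta_I\lesssim1$. Hence (5), (6) and Fatou's lemma would give
$$\|W1_{\Omega+te}\|_{s,p}^p\lesssim\lim_{\varepsilon\to0}\varepsilon^{1-sp}.$$
For $sp<1$ this is false because $W$ is injective on $L^2$. For $sp=1$ it is false because, by Lemma 2, the left side has infinite mean over $t$.

### 4.3. Fast oscillations

Let $s\le1$ and $u=e^{iK\varphi}$, where $K\ge1$ and $\varphi\in C^{r-1,1}$ is real and compactly supported. Linearizing $\varphi$ at $x$ gives
$$\operatorname{osc}_hu(x)\le C\min\{1,Kh|\nabla\varphi(x)|\}^2+C_\varphi\min\{1,Kh^2\}.$$
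For $h\le1$, the oscillation vanishes outside a fixed bounded set. Each level $h>1$ has at most $C_\varphi$ nonzero coefficients, each at most $C_\varphi h^{-d/2}$. By Assumption 1(i), these levels contribute a bounded amount. Thus (6) would imply
$$K^p\|W\varphi\|_{s,p}^p\le CK^{sp}\int|\nabla\varphi|^{sp}+C_\varphi K^{sp/2}.$$
For $s<1$, letting $K\to\infty$ gives a contradiction. For $s=1$, it gives $\|W\varphi\|_{1,p}\lesssim\|\nabla\varphi\|_{L^p}$.

To refute the last inequality, we may assume $p>1$, since subsection 4.2 covers the other case. With independent random signs, put
$$\varphi(x)=\sum_{j=1}^n\ \sum_{k\in\mathbb Z^d\cap[0,2^j)^d}\pm\,2^{-j}\psi(2^jx-k).$$
The support stays bounded and $\mathbb E|\nabla\varphi(x)|^2\lesssim n$. So $\mathbb E\|\nabla\varphi\|_{L^p}^p\lesssim n^{p/2}$.

For an index $I$ in the sum, condition on its own sign. Jensen's inequality gives $\mathbb E|\langle\varphi,\psi_I\rangle|^p\gtrsim h_I^{p(1+d/2)}$. Hence $\mathbb E\|W\varphi\|_{1,p}^p\gtrsim n$, which is a contradiction because $p<2$.

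## 5. Conclusions

A single penalty on the complex coefficients can control both the amplitude and the phase. Creases limit the admissible penalties on one side, and winding limits them on the other. In the plane, the unweighted $\ell_1$ norm lies on the boundary: it controls the amplitude but not the phase. An exponent $1/2<p<1$ repairs this, as do weights $2^{j\gamma}$ with $0<\gamma<1$.

Our results concern the penalty in the continuum, not the iterates of an algorithm. We have not decided whether (P) alone holds at $s=1+1/p$. This does not affect the joint range, because (A) fails there.

## 6. Proofs

For $r\ge2$ and $v\in C^{r-1}$, define at a point $x$
$$c_k=h^k|\nabla^kv(x)|,\qquad S=\sum_{k=0}^{r-1}c_k,\qquad\mu=\max_{1\le k<r}(c_k/S)^{1/k},$$
$$N_h^rv(x)=S\mu^r=\max_{1\le k<r}c_k^{r/k}S^{1-r/k}.$$
We set $\mu=N_h^rv=0$ if $S=0$. Since $c_k\le S$, the last expression is a Lipschitz function of $(c_0,\dots,c_{r-1})$. Also,
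$$\mu\le\tfrac14\quad\Longrightarrow\quad\sum_{k\ge1}c_k\le S/3\quad\text{and}\quad c_0\ge2S/3. \tag{9}$$

### 6.1. A multiscale estimate

**Lemma 3.** *Let $1<\sigma<\min\{r,1+1/p\}$ and $0<\delta\le1$. Every complex polynomial $P$ of one variable and degree less than $r$ satisfies*
$$\operatorname{avg}_{[x,x+h]}(N^r_{\delta h}P)^p\lesssim\delta^{\sigma p}\,(N_h^rP(x))^p.$$

Proof. We may assume that $P=c\prod_l(\cdot-z_l)$ is not constant. Let $\rho(t)$ be the distance from $t$ to the nearest complex root. At the point $t$ and any scale $h$, we claim that
$$S\asymp|c|\prod_l(|t-z_l|+h),\qquad\mu\asymp\frac h{\rho+h}. \tag{10}$$
The quantity $S$ is a norm of the polynomial $z\mapsto P(t+hz)$. By compactness, the norm of a product of boundedly many linear factors is comparable to the product of their norms. This gives the first relation.

The upper bound for $\mu$ follows from $\mu\le1$ and $|P^{(k)}|\lesssim|P|\rho^{-k}$. For the lower bound, suppose that $\mu\le1/4$. If $|z|\le h/(4\mu)$, then $|P(t+z)-P(t)|\le S/3<|P(t)|$. Hence $\rho\ge h/(4\mu)$, and (10) follows.

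Now rescale to $x=0$ and $h=1$. For $t\in[0,1]$, (10) gives $N_1^rP(t)\asymp N_1^rP(0)$. Keeping only the gain from the nearest root, it also gives
$$N^r_\delta P(t)\lesssim N^r_1P(t)\,\delta\Big(\frac{\delta(\rho+1)}{\rho+\delta}\Big)^{r-1}\lesssim N_1^rP(0)\,\delta^\sigma\Big(1+\frac1{\rho(t)}\Big)^{\sigma-1}.$$
Here the exponent $r-1$ was lowered to $\sigma-1$, which is allowed because its base is at most $1$. Since $(\sigma-1)p<1$ and there are fewer than $r$ roots, the $p$-th power of the last factor has bounded integral over $[0,1]$. ∎

**Lemma 4.** *If $v$ is an atomic sum of order $r\ge2$ and $0<s<\min\{r,1+1/p\}$, then*
$$\|N_h^rv_{>h}\|_{X^s}\lesssim[v]_s.$$

Proof. First let $v$ be scalar and $n=1$. Choose $\sigma>s$ as in Lemma 3, and let $\delta<1$ be dyadic. For $t\in[x,x+h]$, the Lipschitz property and (4) give
$$N^r_{\delta h}v_{>\delta h}(t)\lesssim N^r_{\delta h}P_{x,h}(t)+R_h(x)+\sum_{\delta h<h'\le h}b_{h'}(t).$$
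Take $p$-th powers, average over $t$, apply Lemma 3 and integrate over $x$. With $a_h=h^{-sp}\|N_h^rv_{>h}\|_{L^p}^p$, we obtain
$$a_{\delta h}\le C\delta^{(\sigma-s)p}a_h+C_\delta h^{-sp}\Big(\|R_h\|_{L^p}^p+\sum_{\delta h<h'\le h}\|b_{h'}\|_{L^p}^p\Big),$$
where $C$ does not depend on $\delta$. Fix $\delta$ so that $C\delta^{(\sigma-s)p}\le1/2$. Each $a_h$ is finite, and $a_h=0$ for large $h$. By Lemma 1,
$$\sum_{h\ge h_0}a_h\le\sum_{h\ge h_0}a_{\delta h}\le\frac12\sum_{h\ge h_0}a_h+C'[v]_s^p.$$
Absorb the first term on the right and let $h_0\to0$.

In general, there is a finite set of directions $e$ such that $|\nabla^kv|\asymp\max_{e,l}|\partial_e^kv_l|$ for all $k<r$, where $v_l$ are the components of $v$. The function $c_k^{r/k}S^{1-r/k}$ decreases in $S$. So $N_h^rv_{>h}$ is bounded by a multiple of the sum of the one-dimensional functionals of the components along these directions. Apply the scalar case on each line and use (3). ∎

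### 6.2. Local estimates

From now on, Assumption 1 holds and $u=a+W^T\alpha$. The errors $E_h$ and $D_h$ are those of $u$. Put
$$N_h=N_h^ru_{>h},\qquad N_h'=hN_h^{r-1}(\nabla u_{>h}),\qquad T_h=\frac{(h|\nabla u|)^r}{(|u|+h|\nabla u|)^{r-1}},$$
with $0/0=0$.

**Lemma 5.** *Let $F:\mathbb C\to\mathbb R$ be continuous, and smooth away from $0$, with $|\nabla^kF(z)|\lesssim|z|^{1-k}$ for $1\le k\le r$. Then $\operatorname{osc}_hF(u)\lesssim E_h+N_h$.*

Proof. The function $F$ is Lipschitz. By (4), we may replace $u$ by $P=P_{x,h}$ at a cost $CE_h(x)$. Let $\mu_0>0$ be a small constant.

If $\mu\ge\mu_0$, then $|F(P)-F(0)|\lesssim S\lesssim S\mu^r$ on $B(x,Lh)$.

If $\mu<\mu_0$, then on this ball $|P|\asymp S$ and $h^k|\nabla^kP|\lesssim S\mu^k$. In the chain rule for $h^r\nabla^r(F\circ P)$, a term containing $\nabla^lF$ is at most $CS^{1-l}S^l\mu^r$. Taylor's theorem completes the proof. ∎

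**Lemma 6.** *We have $T_h\lesssim N_h+D_h$ and $N_h\lesssim T_h+D_h+N_h'$.*

Proof. Let $c_k$, $S$ and $\mu$ be those of $u_{>h}$. The function $\Phi=c_1^r/(c_0+c_1)^{r-1}$ is Lipschitz in $(c_0,c_1)$, so $|T_h-\Phi|\lesssim D_h$.

If $\mu\le1/4$, then $\Phi\lesssim S\mu^r$ by (9). Otherwise $\Phi\le S\le4^rS\mu^r$. This proves the first inequality.

For the second, suppose that the maximum defining $\mu$ is attained at $k$. If $k=1$, then $N_h\le\Phi$. If $k\ge2$, put $\xi=(r-1)/(k-1)\ge1$ and $S'=S-c_0\le rS\mu$. Then
$$N_h'\ge c_k^\xi(S')^{1-\xi}\gtrsim(S\mu^k)^\xi(S\mu)^{1-\xi}=S\mu^r.\qquad∎$$

### 6.3. Proof of Theorem 1

Let $s<1+1/p$. Lemmas 1 and 4 give
$$\|E_h+N_h\|_{X^s}\lesssim\|\alpha\|_{s,p}. \tag{11}$$
Inequality (A) follows from (2), (11) and Lemma 5 with $F(z)=|z|$.

Now assume also that $s>1$ and $sp>1$. We prove (P) in three steps.

**(a) A weighted gradient bound.** Let $g=|\nabla u|\,|u|^{1/s-1}$ where $u\ne0$, and $g=0$ elsewhere. At a point where $g\ne0$, choose $h$ with $h|\nabla u|\asymp|u|$. Then $T_h\asymp|u|$, and so $g^{sp}\asymp h^{-sp}T_h^p$. Lemmas 1 and 6 and (11) yield
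$$\int g^{sp}\lesssim\|T_h\|_{X^s}^p\lesssim\|\alpha\|_{s,p}^p. \tag{12}$$

Choose $1\le q<\min\{sp,d\}$ with $q^*=dq/(d-q)>s$. This is clearly possible if $sp\ge d$. If $sp<d$, it is possible because $s>d(1/p-1)$ means $dsp/(d-sp)>s$.

Let $M=(\mathcal M(g^q))^{1/q}$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Since $q<sp$, (12) also holds with $M$ in place of $g$.

**(b) The periodic part.** Fix $x$ and $h$ such that $m_h=\min_{B_h(x)}|u|>0$. Let $\theta$ be a continuous phase on this ball, let $\bar\theta$ be its mean, and put $\zeta=\theta-\bar\theta$.

Fix a smooth $2\pi$-periodic function $\omega$ with $\omega(t)=t$ on $[-1,1]$. Fix also a smooth $\chi_1$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. The function
$$F(z)=m_h\,\chi_1(|z|/m_h)\,\omega(\arg z-\bar\theta)$$
satisfies the hypothesis of Lemma 5, uniformly in $m_h$ and $\bar\theta$. On the ball, $F(u)=m_h\omega(\zeta)$. Therefore
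$$m_h\operatorname{osc}_h\theta(x)\lesssim E_h(x)+N_h(x)+m_h\operatorname{avg}_{B_h(x)}|\zeta-\omega(\zeta)|. \tag{13}$$

**(c) The winding part.** We have $|\zeta-\omega(\zeta)|\lesssim\min\{|\zeta|,|\zeta|^{q^*}\}$. On the ball, $|\nabla\theta|\le|\nabla u|/|u|\le m_h^{-1/s}g$. The Sobolev–Poincaré inequality gives
$$\big(\operatorname{avg}_{B_h(x)}|\zeta|^{q^*}\big)^{1/q^*}\lesssim z_h:=h\,m_h^{-1/s}M(x).$$
We may assume $0<M(x)<\infty$. The last term of (13), multiplied by $h^{-s}$, is then at most
$$CM(x)^s\min\{z_h^{1-s},z_h^{q^*-s}\}.$$
The balls $B_h(x)$ are nested, so $m_{2h}\le m_h$. Hence $z_{2h}\ge2z_h$ as long as $m_{2h}>0$. Since $1<s<q^*$, the $p$-th powers of these bounds sum over $h$ to at most $CM(x)^{sp}$.

Integrate over $x$ and use (11), (12) and the first inequality of (2). This proves (P). ∎

### 6.4. Proof of Theorem 2

Lemma 4 does not apply to $u$ at $s=1+1/p$, but it does apply to $\nabla u$. We first use it to control the slopes of $u$ on lines.

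**Lemma 7.** *Let $p\le1$, and let $w$ be a real atomic sum on $\mathbb R$ with $a=0$, of order $r'\ge2$ with $r'>1/p$. Then*
$$\sum_J\sup_J|w|^p\lesssim\sum_I\beta_I^p=[w]_{1/p}^p,$$
*where $J$ runs over the components of $\{w\ne0\}$.*

Proof. In this proof, all local quantities are those of $w$. Given $J$, choose $h$ with $h/2<|J|\le h$. For $x\in J$, put $P=P_{x,h}$. By (4),
$$\varepsilon:=\sup_J|w-P|\lesssim R_h(x)+\sup_J|w_{\le h}|.$$
If $\mu>1/4$, then $S\lesssim N_h^{r'}w_{>h}(x)$. If $\mu\le1/4$, then $|P|\ge S/3$ on $\bar J$ by (9). Since $w$ vanishes at the endpoints of $J$, this gives $S\le3\varepsilon$.

In both cases $\sup_J|w|\le S+\varepsilon$. Taking $p$-th powers and averaging over $x\in J$,
$$\sup_J|w|^p\lesssim\sup_J|w_{\le h}|^p+h^{-1}\int_J\big(N_h^{r'}w_{>h}+R_h\big)^p.$$
The integral terms sum to at most $C[w]_{1/p}^p$, by Lemmas 1 and 4 with $s=1/p$.

Since $p\le1$, the first term is at most the sum of $\beta_I^p$ over the atoms that meet $J$ and have $h_I\le h$. An atom meets only boundedly many disjoint intervals longer than $h_I/2$, so each $\beta_I^p$ is counted boundedly often. ∎

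Now take the exponents of Theorem 2 with $2\le d\le4$, so that $p\le1$. By Lemmas 5 and 6,
$$\operatorname{osc}_h|u|\lesssim H_h+T_h,\qquad H_h=E_h+D_h+N_h'.$$
Apply Lemma 1 to $u$, and apply Lemma 4 to $\nabla u$ with order $r-1$ and smoothness $s-1=1/p$. This gives $\|H_h\|_{X^s}\lesssim\|\alpha\|_p$.

By (2), the number of coefficients of $|u|$ larger than $C\tau$ in modulus is bounded by a multiple of
$$\sum_hh^{-d}\big|\{h^{d/2}H_h>\tau\}\big|+\sum_hh^{-d}\big|\{h^{d/2}T_h>\tau\}\big|.$$
Since $sp=d-dp/2$, Chebyshev's inequality bounds the first sum by $\tau^{-p}\|H_h\|_{X^s}^p$.

For the second sum, note that at each point $|\nabla u|\lesssim|\partial_lv|$ for some coordinate $l$ and some $v\in\{\mathrm{Re}\,u,\mathrm{Im}\,u\}$. Moreover $|v|\le|u|$. After changing $\tau$ by a constant factor, it suffices to fix $v$ and $w=\partial_lv$ and to bound the integral of
$$Z(x)=\sum_hh^{-d}\,1\big\{h^{d/2+k}|w|^k>\tau|v|^{k-1}\ \text{ for both }k=1\text{ and }k=r\big\}.$$
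Summing the geometric series gives
$$Z\lesssim\min_{k\in\{1,r\}}\Big(\frac{|w|^k}{\tau|v|^{k-1}}\Big)^{d/(d/2+k)}. \tag{14}$$

Fix a line in the $l$-th direction and a component $J$ of $\{w\ne0\}$ on it. Put $G=\sup_J|w|$, and define $\varrho$ by $\varrho^{1+d/2}G=\tau$. Because $d\ge2$, both exponents of $|w|$ in (14) are at least $1$. Hence, on $J$,
$$Z\lesssim\frac{|w|}G\,\varrho^{-d}\min\Big\{1,\Big(\frac{\varrho G}{|v|}\Big)^\nu\Big\},\qquad\nu=\frac{(r-1)d}{d/2+r}.$$
Here $\nu>1$, because $r>s=3d/(2d-2)$. The function $v$ is monotone on $J$ with derivative $w$. Taking $v$ as the variable of integration gives
$$\int_JZ\lesssim\varrho^{1-d}=(G/\tau)^p.$$

Finally, $Z=0$ where $w=0$. Sum over $J$ using Lemma 7 with $r'=r-1$, and integrate over the lines using (3). We obtain
$$\int_{\mathbb R^d}Z\lesssim\tau^{-p}[\nabla u]_{1/p}^p\lesssim\tau^{-p}\|\alpha\|_p^p.$$
This proves (7). ∎
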